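# Explicit Model Identification without Strong Convexity, at a Square-Root Cost in the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening certifies that coefficients of a sparse model vanish at the optimum and removes them during training. Bao, Gu and Huang showed that a doubly stochastic method does this at a linear rate when the loss is strongly convex, a hypothesis that fails whenever features outnumber samples. Without curvature, existing guarantees solve the whole problem to accuracy of order $\Delta^2$, where $\Delta$ is the margin of the features to be removed. With accelerated stochastic solvers, the resulting cost grows like $1/\Delta$.

We show that the margin can take the place of strong convexity. Our discounted doubly stochastic (DDS) method converges and identifies the model at a linear rate for arbitrary smooth convex losses. Suppose the design is $n\times d$, at most $s\le d^{1/4}$ features have margin below $\Delta$, $L$ is the coordinatewise smoothness constant, and a solution has $\ell_1$ norm $R$. Then DDS safely removes all other features in
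$$\tilde O\Big(nd+\sqrt{nd(n+d)}\,\big(s+\sqrt{sLR/\Delta}\big)\Big)$$
operations. The bound does not depend on the conditioning of the active features, and the method does not need to know $s$, $\Delta$ or $R$. The result extends to arbitrary block norms.

## 1 Introduction

The Lasso, the group Lasso and sparse logistic regression all select variables by adding a norm to an empirical loss. For a design matrix $A\in\mathbb R^{n\times d}$ with rows $a_i^\top$, they take the form
$$\min_{x\in\mathbb R^d}\ \mathcal P(x):=\mathcal F(x)+\lambda\Omega(x),\qquad \mathcal F(x)=\frac1n\sum_{i=1}^nf_i(a_i^\top x),\qquad \Omega(x)=\sum_{j=1}^q\Omega_j(x_j).\tag{1}$$
Here $\lambda>0$, the vectors $x_1,\dots,x_q$ are the blocks of $x$, and each $\Omega_j$ is a norm.

Large instances are usually solved by variance-reduced methods, which sample observations [2], or both observations and blocks [3]. Both kinds have accelerated versions [4, 5]. For sparse solutions, restarting in the $\ell_1$ geometry improves the condition number under quadratic growth [6, 7]. Solvers for $\ell_1$–$\ell_2$ matrix games offer further speedups [8, 9, 10]. Interior-point methods avoid condition numbers, but their bounds for square designs are at least the cost of matrix multiplication [11, 12].

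A separate question is when a method finds the model. Proximal gradient iterates acquire the correct zeros after a time determined by strong convexity and by the *margins*, the slacks in the optimality conditions of the inactive blocks [13]. Gap Safe screening makes identification explicit by proving that a block is zero [14]. Ndiaye, Fercoq and Salmon [15] bound the identification time through the convergence rate of the solver. Sun and Bach [16] obtain $O(\Delta^{-2})$ conditional gradient iterations for margin $\Delta$.

Bao, Gu and Huang [1] combine screening with doubly stochastic updates in their ADSGD method. Their Theorem 2 removes a block of margin $\Delta$, with probability $1-\gamma$, after $O(\log(1/(\gamma\Delta^4)))$ outer iterations. An iteration costs up to $O(d(n+T/\mu))$, where $T$ is the smoothness of the components and $\mu$ is the strong convexity of $\mathcal F$. If $d>n$, then $A$ has a kernel and $\mu=0$.

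Quadratic growth is a weaker substitute, but two nearly parallel active columns make its constant arbitrarily small. Without either hypothesis, the available route is to reach the accuracy $\Delta^2/L$ at which the screening test is guaranteed to succeed. Table 1 shows what this costs in terms of $\Lambda=LR/\Delta$.

**Table 1.** Cost of explicit identification in units of $nd$ operations, for $d\ge n$, bounded $s$ and bounded blocks, omitting logarithms. Rows marked † are what the cited rates give if a duality certificate is granted for free, with games solved to accuracy $1/\Lambda$.

| Method | Needs $\mu>0$ | Cost |
|---|---|---|
| ADSGD [1] | yes | $1+T/(n\mu)$ |
| Restarted acceleration in $\ell_1$ geometry† [4, 6] | yes | $1+\sqrt{L/(n\mu)}$ |
| Conditional gradient† [16] | no | $1+\Lambda^2$ |
| Accelerated variance reduction† [4, 8] | no | $1+\Lambda/\sqrt n$ |
| Ball acceleration† [9] | no | $1+(\Lambda^2/n)^{1/3}+\Lambda^2/d$ |
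| Games, counting only matrix–vector products† [10] | no | $1+\Lambda^{2/3}$ |
| **DDS (this paper)** | **no** | $1+\sqrt{\Lambda/n}$ |

Our starting point is that an $\epsilon$-optimal point has mass at most $\epsilon/\Delta$ on the blocks of margin at least $\Delta$. Those blocks can therefore be confined to a small ball long before they can be screened. The difficulty is that we do not know which blocks they are.

We keep a small working set, confine everything outside it, and *lower the penalty* outside it by at most $\Delta/2$. This discount rewards only blocks of small margin. As a result, a rough solution of the discounted problem either halves the error of (1) or puts a quarter of its confined mass on such blocks. In the second case we sample a block by mass and add it to the working set.

**Contributions.**

- We remove strong convexity from the linear convergence and identification theorems of [1]. Safety and the iteration bounds hold in every execution, and only the running time is probabilistic (Theorems 1 and 2).
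- We prove that $\Delta/R$ acts as a strong convexity constant in an accelerated bound. For $d\ge n$ and bounded $s$, the range of nearly linear running time grows from $\Lambda\lesssim\sqrt n$ to $\Lambda\lesssim n$. At $d=n=\Lambda$, the best earlier curvature-free entry of Table 1 gives $\tilde O(n^{5/2})$ operations, while DDS takes $\tilde O(n^2)$.
- We obtain an overall complexity in which $\log(1/\epsilon)$ multiplies only a term independent of $d$ and of every condition number (Corollary 1).

Several ingredients are borrowed. Growth away from the optimal face under strict complementarity is standard; see [17]. Working sets and their random enlargement appear in [18, 19], and mixing cutting planes with first-order steps appears in [20]. Comparison with a less regularized problem is used to analyze PageRank in [21]. Our inner solver is a mini-batch variant of the method of [8], built on mirror-prox [22]. The new step is the dichotomy of Lemma 5 and the complexity that follows from it.

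## 2 Preliminary

### 2.1 Notations and Background

Let $A_j$ be the columns of block $j$, let $g$ be the largest block size, and let $\Omega_j^D$ be the dual norm of $\Omega_j$. For a set $W$ of blocks, $x_W$ is $x$ with all other blocks set to zero. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_p=(\sum_j\|x_j\|^p)^{1/p}$. Define
$$\mathcal D(\theta)=-\frac1n\sum_if_i^*(-\theta_i),\qquad \mathcal L(x,\theta)=\mathcal D(\theta)-\frac1n\theta^\top Ax+\lambda\Omega(x).$$
Then $\mathcal P(x)=\max_\theta\mathcal L(x,\theta)$, with maximizer $\theta(x)=-(f_i'(a_i^\top x))_{i\le n}$.

Fix a minimizer $x^*$, and put $\mathcal P^*=\mathcal P(x^*)$, $\theta^*=\theta(x^*)$ and $R=\Omega(x^*)$. The optimality conditions give
$$\delta_j:=\lambda-\tfrac1n\Omega_j^D(A_j^\top\theta^*)\ge0,\qquad \tfrac1n\theta^{*\top}Ax^*=\lambda R,\qquad \mathcal D(\theta^*)=\mathcal P^*.\tag{2}$$
We call $\delta_j$ the margin of block $j$. It is the quantity $\Delta_j$ of [1] up to a normalization of the block.

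Set $\ell=\max\{4,\lceil\log_2q\rceil\}$ and $p=\ell/(\ell-1)$. Then $\|x\|_p\le\|x\|_1\le2\|x\|_p$ and $\|x\|_\ell\le2\max_j\|x_j\|$. We use two published results.

**Fact 1** ([23]). The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and $\frac12\|\cdot\|_\ell^2$ is $(\ell-1)$-smooth for $\|\cdot\|_\ell$. Hence martingale differences satisfy $\mathbb E\|\sum_t\zeta_t\|_\ell^2\le\ell\sum_t\mathbb E\|\zeta_t\|_\ell^2$. Block norms are covered because Euclidean space embeds isometrically in $L_p$ and in $L_\ell$.

**Fact 2** (Vaidya [24]). Suppose a convex subset of $[-2M,2M]^D$ contains a ball of radius $r$. A deterministic cutting-plane method, querying points of the cube, finds a point of the set in $O(D\log(2DM/r))$ calls to a separation oracle. It uses $O(D^3)$ further operations per call.

### 2.2 Definitions and Assumptions

**Definition 1.** The equicorrelation set is $\mathcal S^*=\{j:\delta_j=0\}$. A pair $(s,\Delta)$, with integer $s\ge1$ and $0<\Delta\le\lambda$, is *admissible* if at most $s$ blocks have $\delta_j<\Delta$.

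**Assumption 1.** Each $f_i$ is convex with a $1$-Lipschitz derivative, and $\|\cdot\|\le\Omega_j(\cdot)$ for every $j$. Every block of every row $a_i$ has squared norm at most $L$.

Both normalizations can be arranged by rescaling, and $L$ is then the blockwise Lipschitz constant. It follows that $\mathcal D$ is $\frac1n$-strongly concave, $\|A_j\|_F^2\le nL$, and $\|Ax\|^2\le nL\,\Omega(x)^2$.

**Assumption 2.** We know $M>0$ such that $\mathcal P(x)\le\mathcal P(0)$ implies $\Omega(x)\le M$.

For nonnegative losses one can take $M=\mathcal P(0)/\lambda$. This corresponds to the bounded-support hypothesis in [1, 25], and $M$ enters our bounds only through logarithms. It provides the computable lower bound
$$\mathcal D_M(\theta):=\min_{\Omega(x)\le M}\mathcal L(x,\theta)=\mathcal D(\theta)-M\max_j\big(\tfrac1n\Omega_j^D(A_j^\top\theta)-\lambda\big)_+\le\mathcal P^*.$$

To cover the strongly convex case too, let $\mu\ge0$ satisfy
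$$\mathcal P(x)-\mathcal P^*\ge\frac\mu2\sum_j\Omega_j(x_j-x_j^*)^2\quad\text{whenever }\mathcal P(x)\le\mathcal P(0).\tag{3}$$
The value $\mu=0$ is always allowed. For an admissible pair, define
$$\kappa=L\min\Big\{\frac R\Delta,\frac1\mu\Big\},\qquad Q=\sqrt{nd(n+d)},\qquad Q_s=n(sg)^2+(sg)^4,$$
$$\mathcal C(s,\Delta)=nd+(s+\sqrt{s\kappa})(Q+Q_s).\tag{4}$$
If $sg\le d^{1/4}$, then $Q_s\le2Q$.

We count real arithmetic operations, including powers. Evaluating $f_i$, $f_i'$, $f_i^*$ or the scalar proximal map of $f_i$ costs $O(1)$. Evaluating $\Omega_j$, $\Omega_j^D$ or the proximal map of $\Omega_j$ costs time linear in the block size.

## 3 Proposed Method

**The discounted problem.** Fix a current point $\tilde x$, an accuracy $\epsilon\le LM^2$, a working set $W$, a radius $\rho\ge\sqrt{\epsilon/L}$ and a discount $\nu\in[0,\lambda]$. Let
$$X=\{x:x_W=0,\ \|x\|_p\le\rho\},\qquad \mathcal D^W(\theta)=\min_{v=v_W,\ \|v\|\le M}\mathcal L(v,\theta).$$
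The discounted problem is $\min_{x\in X}\max_\theta H(x,\theta)$, where
$$H(x,\theta)=\mathcal D^W(\theta)-\tfrac1n\theta^\top Ax+(\lambda-\nu)\Omega(x).\tag{5}$$
The working set is minimized out inside $\mathcal D^W$, so its conditioning does not affect the stochastic steps.

For $z=(x,\theta)$, put
$$|z|^2=\frac{\|x\|_p^2}{\rho^2}+\frac{\|\theta\|^2}{n\epsilon},\qquad \omega(z)=\frac{\ell\|x\|_p^2}{2\rho^2}+\frac{\|\theta\|^2}{2n\epsilon},\qquad G(z)=\frac1n(-A^\top\theta,\ Ax).$$
The dual norm is given by $|(y,y')|_*^2=\rho^2\|y\|_\ell^2+n\epsilon\|y'\|^2$. Let $V(u,z)=\omega(u)-\omega(z)-\langle\nabla\omega(z),u-z\rangle$. By Fact 1, $V(u,z)\ge\frac12|u-z|^2$.

Let $\phi(z)=(\lambda-\nu)\Omega(x)-\mathcal D^W(\theta)$ for $x\in X$, and $\phi(z)=\infty$ otherwise. Put $\xi=\epsilon/2000$. If $\Psi$ equals $\phi+\beta\omega$ plus an affine function, with $\beta>0$, then $\operatorname{Step}(\Psi)$ denotes a point $z^+$ such that
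$$\Psi(z^+)+\beta V(u,z^+)\le\Psi(u)+\xi\quad\text{for all }u.\tag{6}$$
Lemma 3 shows how to compute it.

**Doubly stochastic estimates.** To estimate $G(x,\theta)$, draw a uniform row $i$. Also draw a column $A^{(c)}$ with probability $\pi_c\propto|x^{(c)}|\,\|A^{(c)}\|$, where $x^{(c)}$ is the $c$-th scalar coordinate. Return
$$\big(-\theta_ia_i,\ \ x^{(c)}A^{(c)}/(n\pi_c)\big),\tag{7}$$
with second component zero if all weights vanish. Given a snapshot $w$, let $\hat G(z)$ be $G(w)$ plus the mean of $b$ fresh independent estimates of $G(z-w)$. The parameters are
$$B=\rho\sqrt{L/\epsilon},\quad \Gamma=2\epsilon B,\quad K=\Big\lceil\frac B{\sqrt{\min\{n,d\}}}\Big\rceil,\quad \alpha=\frac{K\xi}{3\ell},\quad m=\Big\lceil\frac{3\Gamma}\alpha\Big\rceil,\quad b=2\ell^2m.$$

> **Algorithm 1: one run on the discounted problem**
>
> 1. Set $w=w_0:=(0,\theta(\tilde x))$. The value $G(w_0)$ is supplied.
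> 2. For each of $K$ epochs:
>    - Set $z_1=w$. For $t=1,\dots,m$, compute
>      $$y_t=\operatorname{Step}\big(\langle\hat G(z_t),\cdot\rangle+\phi+\alpha V(\cdot,w)+m\alpha V(\cdot,z_t)\big),$$
>      $$z_{t+1}=\operatorname{Step}\big(\langle\hat G(y_t),\cdot\rangle+\phi+\alpha V(\cdot,w)+m\alpha V(\cdot,z_t)\big).$$
>    - Unless this is the last epoch, let $\bar y=\frac1m\sum_ty_t$, replace $w$ by $w^+=\operatorname{Step}(\langle G(\bar y),\cdot\rangle+\phi+3\alpha V(\cdot,w))$, and compute $G(w^+)$.
> 3. Return the mean $(\bar x,\bar\theta)$ of all the points $y_t$ over all epochs.

**Growing the working set.** Let $\eta=1/50$. A run is *light* if $\nu\Omega(\bar x)\le4\eta\epsilon$, and *heavy* otherwise. Its *completion* is $\bar x+v$, where $v$ refits the working set by Lemma 3(a) with $c=A\bar x$ and $\beta=0$.

> **Algorithm 2: $\operatorname{Halve}(\tilde x,\epsilon,\rho,\nu,s,\gamma')$**
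>
> 1. Let $W$ be the $\min\{s,q\}$ blocks with largest $\Omega_j(\tilde x_j)$. Compute $G(w_0)$. Set $r=\lceil C\log(2s/\gamma')\rceil$, where $C$ is a large absolute constant.
> 2. For at most $16(s+r)$ rounds:
>    - Make $r$ independent runs of Algorithm 1.
>    - If at least half are light, return the completions and the bounds $\mathcal D_M(\bar\theta)$ of these $r$ runs.
>    - Otherwise choose a heavy run uniformly, draw $j$ with probability $\Omega_j(\bar x_j)/\Omega(\bar x)$, and add $j$ to $W$.

**Screening and unknown parameters.** Given a certificate that $\mathcal P(x)-\mathcal P^*\le\epsilon$, we discard block $j$ if
$$\tfrac1n\Omega_j^D(A_j^\top\theta(x))+\sqrt{2L\epsilon}<\lambda.\tag{8}$$
The main loop tries parameter values in order of cost until it has such a certificate. Iteration $k$ works only on the blocks in $\mathcal S_{k-1}$.

> **Algorithm 3: the DDS method**
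>
> Input: $\gamma\in(0,1)$. Set $\epsilon_k=2^{-k}LM^2$, $\hat x=0$, $\underline{\mathcal P}=-\infty$ and $\mathcal S_0=\{1,\dots,q\}$. For $k=1,2,\dots$, while $\mathcal S_{k-1}\neq\emptyset$:
>
> 1. Enumerate $(s,\tau,J)\in\{1,2,4,\dots\}^3$ by increasing weight $J^2(nd+s\tau(Q+Q_s))$, until $\mathcal P(\hat x)-\underline{\mathcal P}\le\epsilon_k$. For each triple, perform stages $i=0,\dots,J-1$:
>    - Set $\epsilon=2^{-i}\epsilon_{k-1}$, $\rho=\tau\sqrt{\epsilon/L}$ and $\gamma'=\gamma/(2k^2J)$.
>    - Call $\operatorname{Halve}(\hat x,\epsilon,s\rho,0,s,\gamma')$.
>    - If $2\epsilon/\rho\le\lambda$, call $\operatorname{Halve}(\hat x,\epsilon,\rho,2\epsilon/\rho,s,\gamma')$.
>    - After each call, update $\hat x$ or $\underline{\mathcal P}$ if a returned point or lower bound improves it.
> 2. Obtain $\mathcal S_k$ by applying (8) with $(\hat x,\epsilon_k)$. Set the discarded blocks of $\hat x$ to zero, and record $\hat x_k=\hat x$.

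## 4 Theoretical Analysis

Assumptions 1 and 2 hold throughout. In the lemmas, $\tilde O$ hides powers of $\log(2ndsB/\gamma')$ and one factor of $\log(2LM^2/\epsilon)$.

### 4.1 Useful Lemmas

**Lemma 1.** For every $x$,
$$\mathcal P(x)-\mathcal P^*\ge\frac1{2n}\|\theta(x)-\theta^*\|^2+\sum_j\delta_j\Omega_j(x_j).$$
Moreover, $\mathcal P(0)-\mathcal P^*\le LR^2/2\le\epsilon_0$.

*Proof.* Convexity and smoothness give
$$f_i(a_i^\top x)\ge f_i(a_i^\top x^*)-\theta_i^*a_i^\top(x-x^*)+\tfrac12(\theta_i(x)-\theta_i^*)^2.$$
Average over $i$, add $\lambda\Omega(x)$, and use (2) together with $\frac1n\theta^{*\top}A_jx_j\le(\lambda-\delta_j)\Omega_j(x_j)$. For the second claim, smoothness and (2) give $\mathcal F(0)\le\mathcal F(x^*)+\lambda R+LR^2/2$. ∎

In particular, all minimizers share $\theta^*$ and vanish outside $\mathcal S^*$.

**Lemma 2.** Suppose $\mathcal P(x)-\mathcal P^*\le\epsilon$. Test (8) discards no block of $\mathcal S^*$, and it discards every block with $\delta_j^2>8L\epsilon$. Setting the discarded blocks to zero does not increase $\mathcal P(x)$.

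*Proof.* Put $t_0=\sqrt{2L\epsilon}$. By Lemma 1, $\frac1n\Omega_j^D(A_j^\top(\theta(x)-\theta^*))\le t_0$, which proves the first two claims.

Let $y$ be the part of $x$ on the discarded blocks, and assume $y\ne0$. For $t\in(0,1]$, smoothness and (8) give
$$\mathcal P(x-ty)<\mathcal P(x)-t_0\,t\,\Omega(y)+\tfrac L2t^2\Omega(y)^2.$$
If $\Omega(y)\ge t_0/L$, choosing $t\Omega(y)=t_0/L$ would give a value below $\mathcal P(x)-\epsilon\le\mathcal P^*$. Hence $\Omega(y)<t_0/L$, and $t=1$ proves the last claim. ∎

**Lemma 3.** Let $W$ contain $D\ge1$ scalar coordinates.

(a) Given $c\in\mathbb R^n$ and $\beta\ge0$, let $\theta_v$ maximize $\mathcal L(v,\theta)-\frac1nc^\top\theta-\frac\beta{2n}\|\theta\|^2$. We can find $v=v_W$ with $\|v\|\le M$ and $\mathcal L(v,\theta_v)\le\mathcal D^W(\theta_v)+\xi$ in $O((nD^2+D^4)\log(2DLM^2/\xi))$ operations. This holds for any $0<\xi\le LM^2$.

(b) A call to Step takes this many operations plus $O(d)$.

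*Proof.* For $\lambda'\ge0$ and $y'=\operatorname{prox}_{\lambda'\Omega}(y)$, we have $y-y'\in\lambda'\partial\Omega(y')$. By homogeneity,
$$\lambda'\Omega(x)-\langle y,x\rangle\ge-\langle y',x\rangle,\tag{9}$$
with equality when each $x_j$ is a nonnegative multiple of $y_j'$. Thus $\mathcal D^W(\theta)=\mathcal D(\theta)-M\|\operatorname{prox}_{\lambda\Omega}((A^\top\theta/n)_W)\|$. Similarly, a proximal step for $\lambda\Omega$ over a Euclidean ball centered at zero is the unconstrained step followed by radial projection.

(a) Let $\Phi(v)$ be the maximum value in the definition of $\theta_v$. It equals $\lambda\Omega(v)$ plus a convex function with gradient $-(A^\top\theta_v/n)_W$. This gradient costs $O(nD)$ to evaluate and is Lipschitz with constant $L'=DL$. Let $v^*$ minimize $\Phi$ over the ball, and put $E(v)=\mathcal L(v,\theta_v)-\mathcal D^W(\theta_v)$.

Moving from $v$ toward the minimizer that defines $\mathcal D^W(\theta_v)$ shows that
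$$\Phi(v)-\Phi(v^*)\ge tE(v)-2L'M^2t^2\qquad(0\le t\le1).$$
So $E(v)>\xi$ implies $\Phi(v)-\Phi(v^*)>\xi':=\xi^2/(8L'M^2)$.

Run the method of Fact 2. At a query $u$, take a proximal gradient step of size $1/L'$ over the ball, obtaining $v$, and stop if $E(v)\le\xi$. Otherwise the proximal gradient inequality gives
$$\xi'<\Phi(v)-\Phi(v^*)\le L'\langle u-v,u-v^*\rangle.$$
Since $\|u-v\|\le3\sqrt DM$, the vector $u-v$ strictly separates $u$ from the ball of radius $\xi'/(3\sqrt DML')\le M$ about $v^*$. By Fact 2, this can happen only $O(D\log(2DLM^2/\xi))$ times.

(b) The problem separates in $x$ and $\theta$. The $x$-part minimizes $(\lambda-\nu)\Omega(x)-\langle y,x\rangle+\frac{\beta'}2\|x\|_p^2$ over $X$, for some $y$ and some $\beta'>0$. Put $y'=\operatorname{prox}_{(\lambda-\nu)\Omega}(y_{W^c})$. By (9) and Hölder's inequality, the exact solution has $x_j\propto\|y_j'\|^{\ell-2}y_j'$ and $\|x\|_p=\min\{\rho,\|y'\|_\ell/\beta'\}$.

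For the $\theta$-part, return $\theta_v$ from (a), with the matching linear and quadratic terms. Let $\Psi'$ be $\Psi$ with $\mathcal D^W$ replaced by $\mathcal L(v,\cdot)$. The resulting $z^+$ minimizes $\Psi'$ exactly, so $\Psi'(z^+)+\beta V(u,z^+)\le\Psi'(u)$. Since $\Psi'\le\Psi$ and $\Psi(z^+)\le\Psi'(z^+)+\xi$, we obtain (6). ∎

The set $X$ is compact and $H$ is strongly concave in $\theta$, so (5) has a saddle point $(x^\circ,\theta^\circ)$. For a run with output $(\bar x,\bar\theta)$, write
$$h=\min_{x\in X}H(x,\bar\theta),\qquad e=\tfrac1n\|\theta^\circ-\theta^*\|^2.$$
We call the run *successful* if
$$H(\bar x,\theta)\le h+\eta\big(\epsilon+e+\tfrac1n\|\theta-\theta^*\|^2\big)\quad\text{for all }\theta.\tag{10}$$

**Lemma 4.** Given $G(w_0)$, Algorithm 1 costs $\tilde O(B(Q+Q_{|W|}))$. If $\mathcal P(\tilde x)-\mathcal P^*\le\epsilon$, it is successful with probability at least $9/10$.

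*Proof.* **Cost.** Since $B\ge1$, we have $K\le2B$ and $Km=O(\ell B)$. Exact products cost $O((K-1)nd)=O(BQ)$. Sampling costs $\tilde O(Km^2(n+d))=\tilde O(B^2(n+d)/K)=\tilde O(BQ)$. Lemma 3 covers the $O(Km)$ calls to Step.

**Variance.** The estimate (7) is unbiased. Its first component has second moment at most $4L\|\theta\|^2/n$ in $\|\cdot\|_\ell$. Its second component has norm
$$\frac1n\sum_c|x^{(c)}|\,\|A^{(c)}\|\le\frac1n\sum_j\|x_j\|\,\|A_j\|_F\le2\sqrt{L/n}\,\|x\|_p.$$
Its second moment in $|\cdot|_*$ is therefore at most $\Gamma^2|z|^2$. Hence $|G(z)|_*\le\Gamma|z|$, and Fact 1 gives
$$\mathbb E|\hat G(z)-G(z)|_*^2\le\sigma^2|z-w|^2,\qquad\sigma^2=4\ell\Gamma^2/b.$$
With $\beta=m\alpha$, our parameters satisfy
$$\beta\ge3\Gamma,\qquad\sigma\le\Gamma,\qquad(9+\ell)\sigma^2\le\alpha\beta.\tag{11}$$

**One epoch.** Apply (6) to $y_t$ with comparator $z_{t+1}$, and to $z_{t+1}$ with comparator $u\in\operatorname{dom}\phi$. Adding the two inequalities and using Young's inequality gives
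$$\langle\hat G(y_t),y_t-u\rangle+\phi(y_t)-\phi(u)\le\alpha V(u,w)+\beta[V(u,z_t)-V(u,z_{t+1})]+N_t+2\xi,$$
where
$$N_t=\frac1{2\beta}|\hat G(y_t)-\hat G(z_t)|_*^2-\frac\beta2|y_t-z_t|^2-\frac\alpha2|y_t-w|^2.$$
Let $\zeta_t=\hat G(y_t)-G(y_t)$, let $\bar\zeta$ be the mean of the $\zeta_t$, and define
$$\operatorname{Reg}(u)=\frac1m\sum_t\big[\langle G(y_t),y_t-u\rangle+\phi(y_t)-\phi(u)\big].$$
Sum over $t$ and use $\langle\bar\zeta,u-w\rangle\le\alpha V(u,w)+|\bar\zeta|_*^2/(2\alpha)$. For all $u$ simultaneously,
$$\operatorname{Reg}(u)\le3\alpha V(u,w)+Z+2\xi,\qquad Z=\frac{|\bar\zeta|_*^2}{2\alpha}+\frac1m\sum_t\big[N_t-\langle\zeta_t,y_t-w\rangle\big].\tag{12}$$
The inner products in $Z$ have mean zero. By the variance bound and Fact 1,
$$\mathbb E|\hat G(y_t)-\hat G(z_t)|_*^2\le(3\Gamma^2+6\sigma^2)\,\mathbb E|y_t-z_t|^2+9\sigma^2\,\mathbb E|y_t-w|^2,$$
$$\mathbb E|\bar\zeta|_*^2\le\frac{\ell\sigma^2}{m^2}\sum_t\mathbb E|y_t-w|^2.$$
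Together with (11), these give $\mathbb EZ\le0$.

**All epochs.** Inequality (6) for $w^+$ reads
$$\operatorname{Reg}(u)-\operatorname{Reg}(w^+)\le3\alpha[V(u,w)-V(w^+,w)-V(u,w^+)]+\xi.$$
Adding (12) at $w^+$ yields $\operatorname{Reg}(u)\le3\alpha[V(u,w)-V(u,w^+)]+Z+3\xi$. We telescope this over the epochs, using (12) itself for the last one.

For $u=(x,\theta)$ and $y=(x',\theta')$, we have $\langle G(y),y-u\rangle+\phi(y)-\phi(u)=H(x',\theta)-H(x,\theta')$, which is convex in $y$. Lemma 1 gives $V(u,w_0)\le\ell(1+\|\theta-\theta^*\|^2/(n\epsilon))$. Therefore, for all $x\in X$ and all $\theta$,
$$H(\bar x,\theta)-H(x,\bar\theta)\le\frac1{2000}\Big(\epsilon+\frac1n\|\theta-\theta^*\|^2\Big)+Y,\qquad\mathbb EY\le3\xi,$$
where $Y$ does not depend on $(x,\theta)$.

At $(x^\circ,\theta^\circ)$ the left side is nonnegative. Thus $Y+(\epsilon+e)/2000$ is nonnegative, with mean at most $4(\epsilon+e)/2000$. By Markov's inequality, $Y\le39(\epsilon+e)/2000$ with probability at least $9/10$. This implies (10). ∎

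### 4.2 Convergence Results

In Lemmas 5 and 6, the pair $(s,\Delta)$ is admissible, $\mathcal P(\tilde x)\le\min\{\mathcal P(0),\mathcal P^*+\epsilon\}$, and $W$ contains the initial working set $W_0$ of Algorithm 2. Put $S=\{j:\delta_j<\Delta\}$. We consider two settings of the parameters:

- **(A)** $\nu=0$ and $\rho\ge\min\{R,\,2\sqrt{s\epsilon/\mu}\}$.
- **(B)** $\nu=2\epsilon/\rho\le\Delta/2$.

**Lemma 5.** Under (A) or (B), a successful run has the following properties.

1. If it is heavy, then $\Omega(\bar x_S)\ge\frac14\Omega(\bar x)$.
2. If it is light, its completion $x'$ satisfies $\mathcal P(x')-\mathcal P^*\le\epsilon/2$. Under (B), it also satisfies $\mathcal P(x')-\mathcal D_M(\bar\theta)\le\epsilon/2$.

*Proof.* **An upper bound on $h$.** Let $\Omega(x)\le M$ and $\Omega(x_{W^c})\le\rho$. Then $x_{W^c}\in X$, and $x_W$ is feasible in the definition of $\mathcal D^W$. Hence
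$$h\le\mathcal L(x,\bar\theta)-\nu\Omega(x_{W^c}).\tag{13}$$

Consider (A). Let $U\subseteq S$ be the block support of $x^*$. The choice of $W_0$ gives $\Omega(\tilde x_{U\setminus W_0})\le\Omega(\tilde x_{W_0\setminus U})$. By the triangle inequality, Cauchy–Schwarz and (3),
$$\Omega(x^*_{W^c})\le\sum_{j\in U\triangle W_0}\Omega_j(\tilde x_j-x_j^*)\le2\sqrt{s\epsilon/\mu}.$$
Also $\Omega(x^*_{W^c})\le R$. So (13) applies to $x^*$ and gives $h\le\mathcal P^*$. In this case set $\psi=0$.

Consider (B). By the choice of $W_0$ and Lemma 1,
$$\Omega(\tilde x_{W^c})\le\Omega(\tilde x_{S^c})\le\epsilon/\Delta\le\rho/4.$$
Let $x^\dagger$ attain the minimum defining $\mathcal D_M(\bar\theta)$. If $\Omega(x^\dagger_{W^c})\le\rho$, then (13) gives $h\le\mathcal D_M(\bar\theta)$.

Otherwise some point $x$ on the segment from $\tilde x$ to $x^\dagger$ has $\Omega(x_{W^c})=\rho$. At both endpoints, $\Omega\le M$ and $\mathcal L(\cdot,\bar\theta)\le\mathcal P^*+\epsilon$. By convexity the same holds at $x$, so (13) gives
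$$h\le\mathcal P^*+\epsilon-\nu\rho=\mathcal P^*-\epsilon.$$
Under (B), set $\psi=\min\{\epsilon,\mathcal P^*-\mathcal D_M(\bar\theta)\}\ge0$. In both settings we have shown
$$h\le\mathcal P^*-\psi.\tag{14}$$

**Where the mass lies.** The saddle point inequalities give $H(\bar x,\theta^\circ)\ge h$. Strong concavity and (10), both applied at $(\theta^\circ+\theta^*)/2$, yield
$$\tfrac12H(\bar x,\theta^*)+\tfrac12h+\tfrac18e\le h+\eta(\epsilon+\tfrac54e).$$
Thus $H(\bar x,\theta^*)\le h+2\eta\epsilon-e/5$.

Put $t_1=\nu\Omega(\bar x_S)$ and $t_2=\nu\Omega(\bar x_{S^c})$. By (2), $\mathcal D^W(\theta^*)=\mathcal P^*$. Since $\delta_j\ge2\nu$ outside $S$,
$$H(\bar x,\theta^*)\ge\mathcal P^*+\sum_j(\delta_j-\nu)\Omega_j(\bar x_j)\ge\mathcal P^*+t_2-t_1.$$
Combining these two bounds with (14), we obtain
$$t_2+\psi+e/5\le t_1+2\eta\epsilon.\tag{15}$$
If the run is heavy, then $t_1+t_2>4\eta\epsilon$. So (15) gives $2t_1\ge t_1+t_2-2\eta\epsilon>(t_1+t_2)/2$, which proves claim 1.

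**Light runs.** Now $t_1+t_2\le4\eta\epsilon$, so (15) gives $\psi\le6\eta\epsilon$ and $e\le30\eta\epsilon\le\epsilon$. For the completion $x'=\bar x+v$ we have $\theta_v=\theta(x')$. Lemma 3(a) therefore gives
$$H(\bar x,\theta(x'))\ge\mathcal P(x')-\nu\Omega(\bar x)-\xi\ge\mathcal P(x')-5\eta\epsilon.$$
Apply (10) at $\theta(x')$, and use (14) and Lemma 1:
$$\mathcal P(x')-\mathcal P^*\le7\eta\epsilon+2\eta(\mathcal P(x')-\mathcal P^*).$$
Hence $\mathcal P(x')-\mathcal P^*\le7\epsilon/48$. Under (B), $\psi<\epsilon$ forces $\mathcal P^*-\mathcal D_M(\bar\theta)=\psi\le6\epsilon/50$. This proves claim 2. ∎

**Remark 1.** Under (B), the solution $x^*$ may lie far outside the confined region. Without a discount, the gain from moving toward it can be of order $\epsilon\rho/R$, too small for a rough solver to detect. The discount raises this gain to order $\epsilon$, while blocks of large margin remain unprofitable.

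**Lemma 6.** Under (A) or (B), Algorithm 2 returns the completion and bound of a successful light run with probability at least $1-\gamma'$. Whether or not these hypotheses hold, it costs $\tilde O(nd+sB(Q+Q_s))$. If $\nu=0$, it costs $\tilde O(nd+B(Q+Q_s))$.

*Proof.* We always have $|W|\le17(s+r)$, and $\nu=0$ forces a return in the first round. All runs share $G(w_0)$, and only the returning round forms completions. Lemmas 3 and 4 give the cost bounds.

Call a round *reliable* if at least $3r/4$ of its runs succeed. By Lemma 4 and Hoeffding's inequality, a round is unreliable with conditional probability at most $\exp(-r/25)$. A reliable round that returns contains a successful light run.

In a reliable round that does not return, at least half of the heavy runs are successful. By Lemma 5, it adds a block of $S\setminus W$ with probability at least $1/8$. There can be at most $s$ such additions.

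Mark a round if it makes such an addition, is unreliable, or occurs at or after the return. Each of the $16(s+r)$ rounds is marked with conditional probability at least $1/8$. By a Chernoff bound, the probability of at most $s$ marks is at most $\exp(-(s+r)/4)$. The total failure probability is therefore at most
$$16(s+r)\exp(-r/25)+\exp(-r/4)\le\gamma'.\qquad∎$$

In Theorem 1, $\tilde O$ hides powers of $k$, $\log(2nds/\gamma)$ and $\log(2+LM/\Delta)$. In the later statements it hides only powers of the last two.

**Theorem 1.** Every iteration of DDS ends almost surely, and its output satisfies
$$\mathcal P(\hat x_k)-\mathcal P^*\le2^{-k}LM^2.$$
For any admissible $(s,\Delta)$, with probability at least $1-\gamma$, every iteration $k$ costs $\tilde O(\mathcal C(s,\Delta))$.

*Proof.* We argue by induction on $k$, starting from Lemma 1. By Lemma 2, the restricted problem retains all minimizers, and hence the same $\mathcal P^*$, $\theta^*$ and margins. It also inherits (3) and both assumptions. Every returned lower bound is therefore valid, and $\mathcal P(\hat x)$ never increases. The stopping test gives the stated error bound.

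Round $s$ up to a power of two, which preserves admissibility. Let $\tau$ and $J$ be the smallest members of $\{1,2,4,\dots\}$ with
$$\tau\ge2\sqrt{\kappa/s},\qquad J\ge5+2\log_2(LM/\Delta).$$
We claim that at every stage of this triple, one of the two calls satisfies (A) or (B).

- If $\sqrt{L\epsilon}\le\tau\Delta/4$, the second call has discount $2\sqrt{L\epsilon}/\tau\le\Delta/2$. It is made, and it satisfies (B).
- If $\sqrt{L\epsilon}>\tau\Delta/4$ and $\kappa=LR/\Delta$, the first call has radius $s\tau\sqrt{\epsilon/L}>s\tau^2\Delta/(4L)\ge R$. It satisfies (A).
- If $\kappa=L/\mu$, the first call has radius at least $2\sqrt{s\epsilon/\mu}$. It satisfies (A).

By Lemmas 5 and 6, with probability at least $1-\gamma/(2k^2)$, each of the $J$ stages halves the error bound. The last stage has $\epsilon\le2^{1-J}LM^2\le\Delta^2/(16L)$, so it falls under the first case. It therefore certifies $\mathcal P(\hat x)-\underline{\mathcal P}\le\epsilon/2\le\epsilon_k$, and the iteration ends no later than this triple.

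Since $s\tau=O(s+\sqrt{s\kappa})$, the weight $N$ of the triple is $\tilde O(\mathcal C(s,\Delta))$. Only $O(\log^3N)$ triples precede it. For a triple of depth $J'$ we have $\log(2LM^2/\epsilon)=O(k+J')$, so Lemma 6 bounds its cost by $\tilde O$ of its weight. A union bound with $\sum_k\gamma/(2k^2)<\gamma$ proves the cost claim.

Finally, the same argument applies to every larger $J$. Thus infinitely many triples succeed with conditional probability at least $1/2$, and the iteration ends almost surely. ∎

**Remark 2.** The square root comes from a crossover. The undiscounted call needs about $R\sqrt{L/\epsilon}$ steps, which grows as $\epsilon$ decreases. The discounted call needs about $s(1+\sqrt{L\epsilon}/\Delta)$ steps, which shrinks. The smaller of the two never exceeds $s+\sqrt{sLR/\Delta}$. The alternative $1/\mu$ in (4) comes from the known sparse restart argument [6, 7]; the new term is $R/\Delta$.

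### 4.3 Explicit Model Identification

**Theorem 2.** DDS never discards a block of $\mathcal S^*$. A block $j\notin\mathcal S^*$ is absent from $\mathcal S_k$ for every $k\ge1$ with
$$k>3+2\log_2(LM/\delta_j).$$
For any admissible $(s,\Delta)$, with probability at least $1-\gamma$, all blocks of margin at least $\Delta$ are discarded within a total of
$$\tilde O\left(nd+\Big(s+\sqrt{sL\min\{R/\Delta,\,1/\mu\}}\Big)\Big(\sqrt{nd(n+d)}+n(sg)^2+(sg)^4\Big)\right)$$
operations. In particular, $\mathcal S^*$ is identified exactly at this cost when $s=\max\{1,|\mathcal S^*|\}$ and $\Delta$ is the smallest positive margin.

*Proof.* By Theorem 1, Lemma 2 applies at iteration $k$ with $\epsilon_k=2^{-k}LM^2$. This proves safety. The condition $\delta_j^2>8L\epsilon_k$ is the displayed condition on $k$. Hence $O(\log(2+LM/\Delta))$ iterations remove all blocks of margin at least $\Delta$. Summing their costs from Theorem 1 finishes the proof. ∎

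**Remark 3.** The ratio $\Delta/R$ can exceed the growth constant by any factor. In a Lasso instance, replace a column $A_1$ with $x_1^*\ne0$ by the two columns $A_1\pm u$, where $u\perp\theta^*$. Splitting the coefficient equally remains optimal. The residual, the old margins and $R$ do not change, and $s$ increases by one. Shifting weight between the two columns shows that $\mu\le2\|u\|^2/n$. As $u\to0$, every bound based on $\mu$ diverges, while that of Theorem 2 stays bounded.

### 4.4 Overall Complexity

**Corollary 1.** Fix $1\le s<q$, and suppose the $(s+1)$-st smallest margin $\Delta$ is positive. For $0<\epsilon\le LM^2$, a certified $\epsilon$-optimal solution of (1) can be computed, with probability at least $1-\gamma$, in
$$\tilde O\big(\mathcal C(s,\Delta)\big)+O\big(Q_s\log(2sgLM^2/\epsilon)\big)$$
operations. The first term is independent of $\epsilon$.

*Proof.* Run DDS until $|\mathcal S_k|\le s$, which Theorem 2 guarantees within the first term. If $\mathcal S_k$ is empty, return zero. Otherwise apply Lemma 3(a) with $W=\mathcal S_k$, $c=0$, $\beta=0$ and $\xi=\epsilon$. The point $x^*$ is feasible in the definition of $\mathcal D^W$, so
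$$\mathcal P(v)=\mathcal L(v,\theta_v)\le\mathcal D^W(\theta_v)+\epsilon\le\mathcal P^*+\epsilon.\qquad∎$$

**Remark 4.** Without strong convexity, the complexity bound in [1] contains a factor $1/\epsilon$. Corollary 1 replaces it by a logarithm and a one-time cost that depends on the margin.

**Remark 5.** If $sg\le d^{1/4}$ and $s(s+LR/\Delta)\le\min\{n,d\}$, identification takes $\tilde O(nd)$ operations. For safe methods this is optimal up to logarithms. Consider the Lasso with $A=0$, all responses equal to one, and $\lambda=1/4$. If fewer than half the entries of some column have been read, setting its unread entries to one makes that column active. A safe method must therefore read at least $nd/2$ entries.

## 5 Conclusion

We proved that the margin alone gives linear convergence and explicit model identification, at a cost that grows with the square root of $LR/\Delta$. This removes the strong convexity hypothesis of [1] and improves the dependence on the margin obtained by combining screening with existing accelerated solvers.

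The gain applies when few blocks have small margin and $LR/\Delta$ exceeds their number. For large $s$ or for $n\gg d$, earlier methods can be faster, and running both in alternation attains the better bound. Our analysis counts dense real arithmetic and uses scalar proximal maps of the losses, which ADSGD does not need. We have not optimized logarithmic factors or run experiments. Outside the nearly linear regime, we do not claim that the square root is optimal.
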